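\documentclass[12pt]{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]

\newcommand\cA{{\cal A}}
\newcommand\cE{{\cal E}}
\newcommand\cF{{\cal F}}
\newcommand\cK{{\cal K}}
\newcommand\cU{{\cal U}}
\newcommand\cV{{\cal V}}
\def\bbr{{\mathbb R}}
\def\A{{\bf A}}
\def\C{{\bf C}}
\def\D{{\bf D}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\Q{{\bf Q}}
\def\Chi{{\bf 1}}
\def\d{\mathrm{d}}
\def\tr{\mathrm{tr}}
\DeclareMathOperator{\rank}{rank}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\numberwithin{equation}{section}

\title{A Widder type theorem for optimal consumption and investment
in markets with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

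\begin{document}
\maketitle

\begin{abstract}
We study finite horizon consumption and investment with general, possibly
state dependent, utility functions in a market which may be incomplete and
whose coefficients depend on a diffusion factor. The factor has a constant
non-degenerate diffusion matrix. Its drift and the risk premium grow at most
linearly, the interest rate grows at most quadratically, and their time
derivatives obey the same bounds. We prove that any classical solution of the
Hamilton--Jacobi--Bellman equation which is strictly concave in wealth and
satisfies the Inada conditions yields the optimal strategy. Its marginal
utility is unique. If the solution and the utility of consumption have the
same constant sign, the solution is the value function. No growth or
integrability condition on the solution is needed when the traded and the
non-traded parts of the factor noise are each either absent or
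non-degenerate, as is always the case for one factor. For other correlation
structures we need a weak bound in the wealth variable only, which all
homothetic solutions satisfy. The result fails if the drift may grow like any
power greater than one.
\end{abstract}

\section{Introduction}\label{sec:In}

Since Merton \cite{Me}, consumption-investment problems have been solved in
three steps. One finds a solution of the Hamilton--Jacobi--Bellman (HJB)
equation, reads off a feedback strategy, and verifies that this strategy is
optimal. The last step amounts to showing that a local martingale built from
the solution is a true martingale. In markets with random coefficients it is
normally done by estimating the solution and its derivatives at infinity.
Korn and Kraft \cite{KK} describe the pitfalls of formal computations in such
markets.

For power utilities the wealth separates and the equation becomes
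quasi-linear \cite{Za1,Ph}. Explicit solutions are given in \cite{KO,Li}, and
verification arguments for various classes of models are given in
\cite{HK,HNS} and, for the infinite horizon, in \cite{GHH}. Our starting
point is the paper of Berdjane and Pergamenshchikov \cite{BP}. For a bounded
interest rate and risk premium they construct the solution as the unique
fixed point of a Feynman--Kac mapping in a ball of functions with bounded
gradient. Their verification theorem assumes that the closed loop equation
has a strong solution and that a moment bound holds along it, and both
assumptions are checked by means of the gradient bound. For general utilities
the HJB equation is fully nonlinear and degenerate, and much less is known
(see the survey \cite{Za2}). Duality \cite{KS} identifies the martingale
property which has to be checked. Integrability conditions which imply it are
assumed in \cite{HHIRZ}, and uniqueness for the equation of the marginal
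utility is obtained in \cite{NZ} within a prescribed class of viscosity
solutions. Outside the Markov setting some condition of this kind is
necessary: even for power utility the Bellman equation can have solutions
other than the value process \cite{Nu,FMW}.

For the heat equation, on the other hand, Widder \cite{Wi} showed that
positivity can replace all growth conditions. His theorem has been extended to
linear equations with unbounded coefficients \cite{AB,Pi,IM}, and there are
related results for viscous Hamilton--Jacobi equations \cite{BQR}. In
portfolio theory results of this type have been used in the cases where the
HJB equation can be linearized \cite{NT,ASS}.

Here we prove such a theorem for the fully nonlinear equation. Positivity is
replaced by the requirement that the solution be a utility function of wealth.
We assume that the factor noise is additive and non-degenerate, and that the
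coefficients and their time derivatives grow no faster than the coefficients
of the Gaussian models of \cite{KO,Li}. For one factor, and for any number of
factors with the correlation structure of \cite{BP}, we show that
verification is then automatic: every classical solution which is a utility
function of wealth gives the optimal strategy. For an arbitrary constant
correlation structure the same holds under a weak bound in the wealth
variable, still with no condition on the growth in the factor. We do not
address the existence of classical solutions. Factors with a state dependent
diffusion matrix, as in the Heston model, are not covered.

The proof rests on one observation. If two trajectories of the closed loop
system pass through the same factor value at the same time, then by concavity
neither has both more wealth and more marginal utility than the other. If
verification failed, the product of these two quantities would explode under
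a change of measure, and we exclude this by constructing competing
trajectories. Three ingredients come from the linear theory. The reduction of
the martingale property to non-explosion is classical (see \cite{LS}, and
\cite{BX} for recent criteria). The comparison of a solution with its time
shift is used by Kor\'anyi and Taylor \cite{KT}. The use of level sets of
small measure follows Krylov and Safonov \cite{KrS}. What is specific to our
equation is that wealth and marginal utility must be controlled separately.
To this end we steer the factor either by the traded noise alone or by the
non-traded noise alone.

Section~\ref{sec:Mm} describes the market, the HJB equation and the
conditions. The results are stated in Section~\ref{sec:Mr}.
Section~\ref{sec:Ex} contains an application and a counterexample.
Sections~\ref{sec:Fb} and~\ref{sec:Tm} study the feedback process and its
behavior under the change of measure. The theorems are proved in
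Section~\ref{sec:Pr}, and three lemmas on Brownian motion are collected in
the Appendix.

\section{Market model}\label{sec:Mm}

Let $B=(W,W^\perp)$ be a standard multidimensional Wiener process on a
filtered probability space $(\Omega,\cF_T,(\cF_t)_{0\le t\le T},\P)$, with $W$
taking values in $\bbr^d$. The factor $Y$ takes values in $\bbr^m$ and solves
\begin{equation}\label{eq:Y}
\d Y_t=F(t,Y_t)\,\d t+\beta_1\,\d W_t+\beta_2\,\d W^\perp_t\,,
\end{equation}
where $\beta=(\beta_1,\beta_2)$ is a constant matrix. We write a prime for
transposition and put $a=\beta\beta'$, $\cK=[0,T]\times\bbr^m$ and
$\cA f=F'\D_yf+\frac12\tr(a\,\D_{y,y}f)$. The model of \cite{BP} is the case
\begin{equation}\label{eq:iso}
\beta_1=\beta_0\sqrt{1-\rho^2}\,\sigma_*\,,\qquad
\beta_2=\beta_0\,\rho\,I_m\,,
\end{equation}
where $\beta_0>0$, $0\le\rho\le1$ and $\sigma_*\sigma_*'=I_m$.

The market contains a bond $S_0$ with interest rate $r(t,Y_t)$, and $d$ stocks
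driven by $W$ with an invertible volatility matrix and risk premium
$\theta(t,Y_t)\in\bbr^d$. A strategy is a progressively measurable process
$\vartheta=(\pi,c)$ with values in $\bbr^d\times[0,\infty)$. Here $\pi$ is the
volatility of the portfolio and $c$ is the consumption rate per unit of
wealth, so that
\begin{equation}\label{eq:X}
\d X_u=X_u\,(r+\pi'\theta-c)\,\d u+X_u\,\pi'\,\d W_u\,.
\end{equation}
Arguments of coefficients are omitted when they are evaluated along a
trajectory. Given an initial state $X_t=x>0$, $Y_t=y$, the strategy is
{\em admissible} if $\int_t^T(|\pi|^2+c)\,\d u<\infty$ a.s. Let $\cV$ be the
set of admissible strategies. With $C=cX$, the realized utility is
$$
\cU(\vartheta)=\int_t^TU_1(u,C_u,Y_u)\,\d u+U_2(X_T,Y_T)\,,
$$
and, when the expectations exist, the value function is
$$
J^*(t,x,y)=\sup_{\vartheta\in\cV}\E\,\cU(\vartheta)\,.
$$

\subsection{Conditions}

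A {\em utility function} is a strictly concave differentiable function on
$(0,\infty)$ which satisfies the Inada conditions: its derivative tends to
$\infty$ at zero and to $0$ at infinity. Its value at zero is defined as a
limit.

\medskip
\noindent $\A_1)$ {\sl The matrix $a$ is positive definite. The functions $F$,
$\theta$ and $r$ are locally Lipschitz on $\cK$. For some $\kappa\ge1$ and all
$s,t,y$,
\begin{align*}
|F(t,y)|+|\theta(t,y)|+|r(t,y)|^{1/2}&\le\kappa\,(1+|y|)\,,\\
|F(t,y)-F(s,y)|+|\theta(t,y)-\theta(s,y)|&\le\kappa\,(1+|y|)\,|t-s|\,,\\
|r(t,y)-r(s,y)|&\le\kappa\,(1+|y|)^2\,|t-s|\,.
\end{align*}}

\noindent $\A_2)$ {\sl The functions $U_1(t,x,y)$ and $U_2(x,y)$ are continuous
for $x>0$, and each $U_2(\cdot,y)$ is a utility function. Either each
$U_1(t,\cdot,y)$ is a utility function, or $U_1\equiv0$.}

\medskip
\noindent For $z>0$ let $\wt U(t,z,y)=\max_{x\ge0}(U_1(t,x,y)-xz)$ and let
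$I(t,z,y)$ be the maximizer. The function $I$ is continuous, and it is
non-increasing in $z$.

\subsection{The HJB equation}

The HJB equation of the problem is
\begin{equation}\label{eq:HJB}
\left\{
\begin{array}{l}
v_t+\cA v+rxv_x+\dfrac{|\theta v_x+\beta_1'\D_yv_x|^2}{2|v_{xx}|}
+\wt U(t,v_x,y)=0\,,\\[4mm]
v(T,x,y)=U_2(x,y)\,.
\end{array}
\right.
\end{equation}

\begin{definition}\label{De:sol}
A {\em classical solution} is a continuous function $v$ on
$[0,T]\times(0,\infty)\times\bbr^m$ which belongs to $\C^{1,2}$ for $t<T$,
satisfies \eqref{eq:HJB}, and for $t<T$ has $v_{xx}<0$,
$v_x(t,0+,y)=\infty$ and $v_x(t,\infty,y)=0$.
\end{definition}

We write $w=v_x$ for the marginal utility. By concavity $w$ is continuous up
to $t=T$. By Dini's theorem the two Inada limits are uniform on compact
subsets of $\cK$. The feedback strategy $\vartheta^*$ of $v$ is given by
\begin{equation}\label{eq:fb}
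\pi^*(t,x,y)=\frac{\theta w+\beta_1'\D_yw}{x\,|w_x|}\,,\qquad
c^*(t,x,y)=\frac{I(t,w,y)}{x}\,.
\end{equation}
The last condition restricts $v$ only when $\beta_1$ or $\beta_2$ has an
intermediate rank.

\medskip
\noindent $\A_3)$ {\sl If $0<\rank\beta_1<m$, then for all $t_0<T$,
$y\in\bbr^m$ and $p>0$
\begin{equation}\label{eq:Gp}
\lim_{x\to\infty}\,(\ln x)^p\,\max_{t\le t_0}w(t,x,y)=0\,.
\end{equation}
If $0<\rank\beta_2<m$, then for all $t_0<T$, $y\in\bbr^m$ and $p>0$
\begin{equation}\label{eq:Gm}
\lim_{x\to0}\,x^p\,\max_{t\le t_0}\ln w(t,x,y)=0\,.
\end{equation}}

\noindent No uniformity in $y$ is required in these limits.

\section{Main results}\label{sec:Mr}

\begin{theorem}\label{Th:1}
Assume $\A_1)$ and $\A_2)$, and let $v$ be a classical solution satisfying
$\A_3)$. Then for any initial state $(t,x,y)$ with $t<T$ the equation
\eqref{eq:X} with the feedback \eqref{eq:fb} has a unique strong solution
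$X^*$ on $[t,T]$, and $\vartheta^*\in\cV$. The process $Z_u=w(u,X^*_u,Y_u)$
satisfies
\begin{equation}\label{eq:budget}
\E\left(\int_t^TZ_uC^*_u\,\d u+Z_TX^*_T\right)=x\,w(t,x,y)\,.
\end{equation}
The strategy $\vartheta^*$ is optimal: for every $\vartheta\in\cV$ the positive
part of $\cU(\vartheta)-\cU(\vartheta^*)$ is integrable and
\begin{equation}\label{eq:opt}
\E\,\bigl(\cU(\vartheta)-\cU(\vartheta^*)\bigr)\le0\,.
\end{equation}
\end{theorem}

We state optimality in the form \eqref{eq:opt} because $\A_2)$ puts no bound
on the utilities. If $\cU(\vartheta^*)$ is integrable, \eqref{eq:opt} says that
$J^*=\E\,\cU(\vartheta^*)$.

\begin{theorem}\label{Th:2}
Assume $\A_1)$ and $\A_2)$. All classical solutions satisfying $\A_3)$ have
the same derivative $v_x$. If $v$ is such a solution, and $v$ and $U_1$ are
both nonnegative or both nonpositive, then the value function is finite and
$$
v=J^*=\E\,\cU(\vartheta^*)\,.
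$$
\end{theorem}

\noindent Both theorems are proved in Section~\ref{sec:Pr}. When $m=1$ or
\eqref{eq:iso} holds, the matrices $\beta_1$ and $\beta_2$ have rank $0$ or
$m$, so that $\A_3)$ is void.

\begin{corollary}\label{Co:1}
Assume $\A_1)$ and $\A_2)$. If $m=1$, or if \eqref{eq:iso} holds with some
$0\le\rho\le1$, then Theorems~\ref{Th:1} and~\ref{Th:2} apply to every
classical solution. In particular, for nonnegative utilities the only possible
nonnegative classical solution is the value function.
\end{corollary}

\begin{remark}
The market conditions of \cite{BP} imply $\A_1)$. A positive solution $h$ of
the quasi-linear equation of \cite{BP} gives the classical solution
$x^\gamma h^{(1-\gamma)/(1-\rho^2\gamma)}$. The fixed point constructed there
is therefore unique among all positive solutions, whatever their growth.
\end{remark}

\begin{remark}
The sign condition in Theorem~\ref{Th:2} cannot simply be dropped. One may add
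to $v$ any solution of $f_t+\cA f=0$ with $f(T,\cdot)=0$, and for $F=0$
Tychonoff's example gives a nonzero one. This does not change the strategy.
We do not know whether $\A_3)$ can be omitted for intermediate ranks.
\end{remark}

\section{Examples}\label{sec:Ex}

\subsection{Markets with Gaussian factors}

Let $F$ and $\theta$ be affine in $y$, let $r$ be a polynomial of degree at
most two, and let $a$ be positive definite. Then $\A_1)$ holds. For $m=1$ this
class contains the Kim--Omberg and Vasicek models, and Corollary~\ref{Co:1}
applies to them with arbitrary utilities satisfying $\A_2)$. For instance, the
risk aversions for consumption and for terminal wealth may differ, in which
case the wealth does not separate.

Now let $m$ be arbitrary, let $U_2=x^\gamma/\gamma$ with $0\ne\gamma<1$, and
let $U_1=U_2$ or $U_1=0$. Every classical solution of the form
$x^\gamma H(t,y)/\gamma$ with $H>0$ satisfies \eqref{eq:Gp} and \eqref{eq:Gm},
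so it is the value function for any correlation structure. In particular, for
$U_1=0$ the exponential quadratic formula of \cite{Li} is valid in these
markets on the whole interval on which its Riccati equations have a solution.

\subsection{A factor with superlinear drift}

We adapt to our equation the known failure of Widder's theorem for strong
drifts (see \cite{Pi}).

\begin{proposition}\label{Pr:ex}
Let $p>1$ and $0<\gamma<1$. There is a time homogeneous market with $m=1$,
$r=\theta=0$ and a non-exploding factor with smooth drift
$F(y)=O(1+|y|^p)$, which has the following property. For $U_1=0$ and
$U_2=x^\gamma$ there is a positive classical solution which differs from $J^*$
and whose feedback is not optimal for some initial state.
\end{proposition}

\begin{proof}
Take $d=1$, $\beta_1=1$ and $\beta_2=0$. Let $g$ be smooth and positive, with
$g=1$ for $y\le0$ and $g=y^p$ for $y\ge2$. Put $F=-(g+g_y/g)/2$ and
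$G(y)=\exp\int_0^yg(s)\,\d s$. Then $Y$ does not explode and $\cA G=0$.

Let $P(s,y)$ be the probability that the diffusion with unit volatility and
drift $F+g$, started at $y$, explodes by time $s$. At $+\infty$ this drift is
equivalent to $y^p/2$, so $P(s,y)>0$ for $s>0$ and large $y$. The function $P$
solves the Kolmogorov equation of this diffusion and tends to zero locally
uniformly as $s\to0$. Therefore $h(t,y)=1+G(y)P(T-t,y)$ is a nonconstant
solution of $h_t+\cA h=0$ with $h(T,\cdot)=1$. In particular $h_y\not\equiv0$.

By substitution, $v=x^\gamma h^{1-\gamma}$ solves \eqref{eq:HJB}, and
$\pi^*=h_y/h$. But every wealth process is a supermartingale. By Jensen's
inequality $J^*=x^\gamma$, and only $\pi=0$ is optimal.
\end{proof}

\section{Properties of the feedback process}\label{sec:Fb}

From now on $\A_1)$ and $\A_2)$ hold and $v$ is a classical solution. In this
section and the next one we omit the stars. We put
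$$
\nu=\frac{\beta_2'\D_yw}{w}\qquad\mbox{and}\qquad\phi=(\pi-\theta,\ \nu)\,,
$$
and we denote the stochastic exponential by $\cE$.

\begin{proposition}\label{Pr:orbit}
For any initial state $(t,x,y)$ the closed loop equation has a unique strong
solution $X$, which is positive and continuous on $[t,T]$. One has
$\int_t^T(|\phi|^2+c)\,\d u<\infty$ a.s., and $Z_u=w(u,X_u,Y_u)$ satisfies
\begin{equation}\label{eq:Z}
\d Z_u=Z_u\left(-r\,\d u-\theta'\d W_u+\nu'\d W^\perp_u\right)\,.
\end{equation}
Consequently,
\begin{equation}\label{eq:M}
X_uZ_u\,e^{\int_t^uc\,\d s}=X_tZ_t\,M_u\,,\qquad
M=\cE\Bigl(\int_t^\cdot\phi'\,\d B\Bigr)\,.
\end{equation}
\end{proposition}

\begin{proof}
The coefficients are continuous, so there is a weak solution $(X,Y)$ up to a
lifetime $\zeta\le T$ \cite[Chapter IV]{IW}. The factor does not explode.

Stop the solution in a compact subset of $[0,T)\times(0,\infty)\times\bbr^m$.
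For small $|\epsilon|$, the process $X+\epsilon S_0$ is the wealth generated by
the same amounts $X\pi$ and $C$. By It\^o's formula and \eqref{eq:HJB}, the
stopped process
$$
v(u,X_u+\epsilon S_0(u),Y_u)+\int_t^uU_1(s,C_s,Y_s)\,\d s
$$
is a bounded supermartingale, and it is a martingale for $\epsilon=0$.
Differentiating at $\epsilon=0$ from both sides shows that $ZS_0$ is a local
martingale.

Next we use the chain rule of Gozzi and Russo \cite{GR}. It states that if
$f\in\C^{0,1}$ and $\varsigma$ is a continuous semimartingale with local
martingale part $\varsigma^0$, then
$f(\cdot,\varsigma)-\int(\D f)'\d\varsigma^0$ has zero covariation with every
continuous local martingale. So the martingale part of the semimartingale $Z$
has the differential
$$
(w_xX\pi+\beta_1'\D_yw)'\,\d W+(\beta_2'\D_yw)'\,\d W^\perp\,.
$$
Together with \eqref{eq:fb} this gives \eqref{eq:Z} and \eqref{eq:M} on
$[t,\zeta)$.

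The processes $ZS_0$ and $X\,\cE(-\int\theta'\d W)/S_0$ are positive local
supermartingales, so $Z$ and $X$ have finite limits at $\zeta$. By the Inada
condition at zero the limit of $X$ is positive. Hence $\zeta=T$, $Z_T>0$, and
the paths of $c$ are bounded. Then $M_T>0$ by \eqref{eq:M}, which means that
$\int_t^T|\phi|^2\d u<\infty$.

If $\wt X$ is another solution with the same noise and initial state, then
$$
(X_u-\wt X_u)(Z_u-\wt Z_u)+\int_t^u(C-\wt C)(Z-\wt Z)\,\d s
$$
is a local martingale starting at zero. Both terms are nonpositive because $w$
and $I$ are monotone. So both vanish, and $\wt X=X$. The Yamada--Watanabe
theorem now gives a strong solution.
\end{proof}

We shall also run the system with a shifted noise. Let $\wh B=(\wh W,\wh W^\perp)$
be a Wiener process on any filtered space. Let $\alpha=(\alpha_1,\alpha_2)$ be
progressively measurable with $\int|\alpha|^2\d u<\infty$ a.s. The law of
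$\wh B+\int\alpha\,\d u$ is absolutely continuous with respect to the Wiener
measure \cite[Theorem 7.4]{LS}. We may therefore substitute this process for
$B$ in the strong solution, and \eqref{eq:Y}, \eqref{eq:X} and \eqref{eq:Z}
remain valid. We call the result the {\em trajectory with drift $\alpha$}. It
satisfies
\begin{align}
\d\ln X&=\Bigl(r-c+\pi'(\theta+\alpha_1)-\frac{|\pi|^2}{2}\Bigr)\d u
+\pi'\d\wh W\,,\label{eq:lX}\\
\d\ln Z&=\Bigl(-r-\theta'\alpha_1+\nu'\alpha_2
-\frac{|\theta|^2+|\nu|^2}{2}\Bigr)\d u
-\theta'\d\wh W+\nu'\d\wh W^\perp\,.\label{eq:lZ}
\end{align}
Below, $\xi$ always stands for the maximum of two variables of the type
described in Lemma~\ref{Le:exp}. Thus $\xi\ge0$, and $\xi$ exceeds $l$ with
probability at most $2e^{-l/2}$. Using $\psi'b-|\psi|^2/4\le|b|^2$ we obtain
\begin{equation}\label{eq:up}
\begin{aligned}
\ln(X_u/X_t)&\le\xi+\int_t^u\left(|r|+|\theta+\alpha_1|^2\right)\d s\,,\\
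\ln(Z_u/Z_t)&\le\xi+\int_t^u\left(|r|+|\theta||\alpha_1|+|\alpha_2|^2\right)\d s\,.
\end{aligned}
\end{equation}
Note that $\alpha_2$ is absent from the first bound, and that $\alpha_1$ enters
the second one only linearly. This gives the following estimates for the
level sets of $w$, in which $|\Gamma|$ is the Lebesgue measure of $\Gamma$.

\begin{proposition}\label{Pr:thin}
There is a constant $C_0\ge1$, depending only on $\beta$, with the following
property. Suppose that $w(t,x,y)\le z$, that $0<\ell\le1/(\kappa(1+|y|))$, and
that $s\le T$ lies in $[t+\ell^2,t+2\ell^2]$. For $p,q\in\bbr$ put
$$
\Gamma=\{\bar y\in\bbr^m:\ |\bar y|\le1\,,\ \
w(s,e^px,y+\ell\bar y)\ge e^qz\}\,.
$$
Then
\begin{itemize}
\item[{\rm(i)}] $|\Gamma|\le C_0e^{-\min(p,q)/C_0}$;
\item[{\rm(ii)}] $|\Gamma|\le C_0e^{-p/C_0}$ if $\rank\beta_1=m$ and $q\ge C_0$;
\item[{\rm(iii)}] $|\Gamma|\le C_0e^{-q/C_0}$ if $\rank\beta_2=m$ and $p\ge C_0$.
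\end{itemize}
\end{proposition}

\begin{proof}
Move $(t,y)$ to the origin, and measure time in units of $\ell^2$ and the
factor in units of $\ell$. This preserves $\beta$ and the form of the problem.
It multiplies $F,\theta,\pi,\nu$ by $\ell$, and $r,c$ by $\ell^2$. We may thus
assume that $t=0$, $y=0$, $\ell=1$ and
$$
|F(u,\bar y)|+|\theta(u,\bar y)|+|r(u,\bar y)|^{1/2}\le1+|\bar y|\,.
$$

Suppose that $|\Gamma|>0$, and take $Y$, $b$ and $\Lambda$ from
Lemma~\ref{Le:bridge}. Define $\alpha$ on $[0,s]$ by applying a fixed right
inverse of $\beta$ to $b_u-F(u,Y_u)$. In case (ii) choose this inverse so that
$\alpha_2=0$, and in case (iii) so that $\alpha_1=0$. Then $Y$ is the factor of
the trajectory with drift $\alpha$ which starts with wealth $x$.

By Lemma~\ref{Le:bridge} and the Cauchy--Schwarz inequality, with constants
depending only on $\beta$,
$$
\E\int_0^s|\alpha|^2\d u\le C\Lambda\,,\qquad
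\E\int_0^s\left(|r|+|\theta|^2+|\theta||\alpha|\right)\d u
\le\int_0^s\frac{C\,\d u}{\sqrt{s-u}}\,.
$$
The last integral does not depend on $\Gamma$. Let $(\Lambda_1,\Lambda_2)$ be
$(\Lambda,\Lambda)$, $(\Lambda,1)$ and $(1,\Lambda)$ in the three cases. By
\eqref{eq:up} and Markov's inequality there is a constant $C'$ such that, with
positive probability,
$$
X_s<e^{C'\Lambda_1}x\qquad\mbox{and}\qquad Z_s<e^{C'\Lambda_2}z\,.
$$
On the other hand $Y_s\in\Gamma$ and $w$ decreases in wealth, so a.s. either
$X_s>e^px$ or $Z_s\ge e^qz$. Therefore $p<C'\Lambda_1$ or $q<C'\Lambda_2$.
Since $|\Gamma|\le Ce^{-\Lambda}$, the three bounds follow with
$C_0=\max(1,C,C')$.
\end{proof}

\section{Properties of the tilted measures}\label{sec:Tm}

In this section $\A_3)$ is also assumed. Fix an initial state $(t_0,x_0,y_0)$
with $0<t_0<T$, and let $z_0=w(t_0,x_0,y_0)$. We call $\int|\phi|^2\d s$ the
{\em energy} and $\int|\phi|\,\d s$ the {\em length} of the trajectory. For
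$N\ge1$ put
$$
\tau_N=T\wedge\inf\Bigl\{u:\int_{t_0}^u|\phi|^2\d s\ge N\Bigr\}\,,\qquad
\d\Q_N=M_{\tau_N}\,\d\P\,.
$$
By Girsanov's theorem, under $\Q_N$ our process is a trajectory with drift
$\phi\,\Chi_{\{u\le\tau_N\}}$. Let $\sigma$ be a stopping time. For
$\sigma\le u\le\tau_N$, formulas \eqref{eq:lX} and \eqref{eq:lZ} give
\begin{equation}\label{eq:low}
\begin{aligned}
\ln\frac{X_u}{X_\sigma}&\ge\frac14\int_\sigma^u|\pi|^2\d s
-\int_\sigma^u(|r|+c)\,\d s-\xi\,,\\
\ln\frac{Z_u}{Z_\sigma}&\ge\frac14\int_\sigma^u|\nu|^2\d s
-\int_\sigma^u\left(|r|+|\theta|^2+|\theta||\phi|\right)\d s-\xi\,,
\end{aligned}
\end{equation}
where $\Q_N(\xi>l\,|\,\cF_\sigma)\le2e^{-l/2}$. The aim of the section is the
following non-explosion property.

\begin{proposition}\label{Pr:ne}
For every $K\ge1$,
$$
\lim_{N\to\infty}\Q_N\Bigl(\tau_N<T\,,\ \int_{t_0}^{\tau_N}c\,\d s<K\Bigr)=0\,.
$$
\end{proposition}

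Fix $K$ and $0<\epsilon<1$. We measure the size of the trajectory by
$$
\Sigma_u=\max\Bigl(1+|Y_u|\,,\ \int_{t_0}^u|\phi|\,\d s\Bigr)\,.
$$
With the convention $\inf\emptyset=\infty$, we put
$T_R=\inf\{u:\Sigma_u\ge R\}$ and
$$
\ell=\frac1{\kappa R}\,,\qquad
\tau=\tau_N\wedge T_R\wedge\inf\Bigl\{u:\int_{t_0}^uc\,\d s\ge K\Bigr\}\,.
$$
We always assume that $R>2(1+|y_0|)$ and $\ell^2\le t_0$. In the rest of this
section constants may depend on the market, on $v$, on the initial state, and
on $K$ and $\epsilon$. They never depend on $N$ or $R$.

\subsection{Comparison with the time shift}

\begin{proposition}\label{Pr:shift}
There are positive constants $\lambda^+_k,\lambda^-_k$, $k\ge1$, such that the
following holds with $\Q_N$-probability at least $1-2\epsilon$. For all
$t_0\le u\le\tau$ and all $k\ge1$,
\begin{equation}\label{eq:good}
\begin{aligned}
w(u-\ell^2,\,e^{\lambda_k^+}X_u,\,Y_u)&\le e^{-k}Z_u\,,\\
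w(u-\ell^2,\,e^{-k}X_u,\,Y_u)&\le e^{\lambda_k^-}Z_u\,,
\end{aligned}
\end{equation}
and, if $\beta_1=0$,
\begin{equation}\label{eq:pi}
\int_{t_0}^\tau|\pi|^2\d s\le2\lambda_1^+R^2\,.
\end{equation}
Moreover, \eqref{eq:Gp} implies $\ln\lambda_k^+=o(k)$, and \eqref{eq:Gm}
implies $\ln\lambda_k^-=o(k)$.
\end{proposition}

\begin{proof}
Let $0\le\delta\le t_0$, and let $\wt F,\wt\theta,\wt r$ be the coefficients
evaluated at $(u-\delta,Y_u)$. Let $\chi=(\chi_1,\chi_2)$ be a progressively
measurable process with square integrable paths such that
$\beta\chi=F-\wt F$. Then
$$
\d Y_u=\wt F\,\d u+\beta\,(\d B_u+\chi_u\,\d u)\,.
$$
So, with the clock set back by $\delta$, the same path $Y$ is the factor of a
trajectory driven by $B+\int\chi\,\d u$. Start this trajectory with wealth
$\wt x$, and write it on the original clock as $(\wt X,\wt Z)$. Thus
$\wt Z_u=w(u-\delta,\wt X_u,Y_u)$.

Up to $\tau_N$ its drift under $\Q_N$ is $\phi+\chi$. Put
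$f=\wt\theta-\theta+\chi_1$, $\psi_1=(\wt\pi-\pi,0)$ and
$\psi_2=(\theta-\wt\theta,\wt\nu-\nu)$. Subtracting the formulas
\eqref{eq:lX}, \eqref{eq:lZ} for the two trajectories, we get
\begin{align*}
\d\ln(\wt X/X)&=\Bigl(\wt r-r-\wt c+c+\wt\pi'f-\frac{|\psi_1|^2}2\Bigr)\d u
+\psi_1'\d\wh B\,,\\
\d\ln(\wt Z/Z)&=\Bigl(r-\wt r+(\theta-\wt\theta)'\pi-\wt\theta'\chi_1
+\wt\nu'\chi_2-\frac{|\psi_2|^2}2\Bigr)\d u+\psi_2'\d\wh B\,.
\end{align*}
Here $\wt\pi'f\le\pi'f+|f|^2+|\psi_1|^2/4$, and a similar inequality holds for
$\wt\nu'\chi_2$. With $\bar w(x)=\max_{t\le t_0}w(t,x,y_0)$ it follows that
\begin{equation}\label{eq:ratio}
\begin{aligned}
\ln\frac{\wt X_u}{X_u}&\le\ln\frac{\wt x}{x_0}+\xi
+\int_{t_0}^u\left(\wt r-r+c+\pi'f+|f|^2\right)\d s\,,\\
\ln\frac{\wt Z_u}{Z_u}&\le\ln\frac{\bar w(\wt x)}{z_0}+\xi
+\int_{t_0}^u\Bigl(r-\wt r+(\theta-\wt\theta)'\pi\\
&\hspace{45mm}-\wt\theta'\chi_1+\nu'\chi_2+|\chi_2|^2\Bigr)\d s\,.
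\end{aligned}
\end{equation}

First take $\delta=\ell^2$ and $\chi=\beta'a^{-1}(F-\wt F)$. Up to time $\tau$,
condition $\A_1)$ gives
$$
|\wt\theta-\theta|+|\chi|\le C/R\,,\qquad|\wt r-r|\le1\,,\qquad
\max(|\theta|,|\wt\theta|)\le\kappa R\,.
$$
Also $\int_{t_0}^\tau(|\pi|+|\nu|)\,\d s\le(2+\kappa T)R$. Hence for $u\le\tau$
both integrals in \eqref{eq:ratio} are at most a constant $C_1$. We take
$C_1\ge K+\kappa(2+\kappa T)$.

Put $l_k=2\ln(2^{k+2}/\epsilon)$ and $b_k=k+C_1+l_k$. By the Inada condition
at infinity we can define $x_k^+$ by $\bar w(x_k^+)=z_0e^{-b_k}$. Let
$x_k^-=x_0e^{-b_k}$ and
$$
\lambda_k^+=b_k+\ln\frac{x_k^+}{x_0}\,,\qquad
\lambda_k^-=b_k+\ln\frac{\bar w(x_k^-)}{z_0}\,.
$$
Outside an event of probability at most $\sum_k4e^{-l_k/2}=\epsilon$, for
every $k$ the variables $\xi$ belonging to $\wt x=x_k^\pm$ are at most $l_k$.
For $\wt x=x_k^+$ we then have $\wt X_u\le e^{\lambda_k^+}X_u$ and
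$\wt Z_u\le e^{-k}Z_u$. For $\wt x=x_k^-$ we have $\wt X_u\le e^{-k}X_u$ and
$\wt Z_u\le e^{\lambda_k^-}Z_u$. Since $w$ decreases in wealth, this gives
\eqref{eq:good}.

Under \eqref{eq:Gp} one has $\ln x_k^+=O(e^{pb_k})$ for every $p>0$. Under
\eqref{eq:Gm} the same is true of $\ln\bar w(x_k^-)$. As $b_k=O(k)$, the last
assertion of the proposition follows.

Finally let $\beta_1=0$. Then we may also take $\delta=0$,
$\chi=(-R^{-2}\pi,0)$ and $\wt x=x_1^+$. At $u=\tau$ the second integral in
\eqref{eq:ratio} equals $R^{-2}\int\theta'\pi\,\d s\le C_1$, and the first one
is at most $K-\frac12R^{-2}\int|\pi|^2\d s$. On the event $\{\xi\le l_1\}$ we
get $\wt Z_\tau<Z_\tau$, and therefore $\wt X_\tau>X_\tau$. The first
inequality in \eqref{eq:ratio} then yields \eqref{eq:pi}.
\end{proof}

\subsection{The speed of the trajectory}

Let $0<\eta\le1$ and let $\sigma\le\tau$ be a stopping time. The {\em step}
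starting at $\sigma$ ends at the first time $u\ge\sigma$ at which one of the
following occurs:
\begin{itemize}
\item[(a)] $|Y_u-Y_\sigma|=\ell$ or $\int_\sigma^u|\phi|\,\d s=\ell$;
\item[(b)] $u=\sigma+\eta\ell^2$;
\item[(c)] $\int_\sigma^uc\,\d s=1$;
\item[(d)] $\beta_1=0$ and $\int_\sigma^u|\pi|^2\d s=256\lambda_1^+$;
\item[(e)] $u=\tau$.
\end{itemize}
The step is {\em fast} if \eqref{eq:good} holds at $u=\sigma$ for all $k$ and
(a) holds at its end.

\begin{proposition}\label{Pr:step}
There is a constant $\eta$ such that, for every $\sigma$, the step is fast
with conditional probability at most $1/2$ under $\Q_N(\cdot\,|\,\cF_\sigma)$.
\end{proposition}

\begin{proof}
We work conditionally on $\cF_\sigma$ and assume \eqref{eq:good} at
$u=\sigma$. Rescale as in the proof of Proposition~\ref{Pr:thin}, so that
$\ell=1$ and $Y_\sigma=0$. The energy is invariant under this scaling. During
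the step $|Y|\le1$ and $|F|+|\theta|+|r|^{1/2}\le1$. The duration of the step,
its length and the integral of $c$ over it are at most one.

The event $\Xi$ on which $\xi\le6$ in \eqref{eq:low} has probability at least
$9/10$. On $\Xi$, throughout the step,
$$
\ln\frac{X_u}{X_\sigma}\ge\frac14\int_\sigma^u|\pi|^2\d s-8\,,\qquad
\ln\frac{Z_u}{Z_\sigma}\ge\frac14\int_\sigma^u|\nu|^2\d s-8\,.
$$
Suppose that the energy spent on $[\sigma,u]$ is at least $n$. Then one of
these two integrals is at least $(n-2)/3$. By the monotonicity of $w$, on
$\Xi$ the point $Y_u$ lies in the corresponding one of the sets
\begin{align*}
\Gamma_n^+(u)&=\{|y|\le1:\ w(u,e^{n/12-9}X_\sigma,y)\ge e^{-8}Z_\sigma\}\,,\\
\Gamma_n^-(u)&=\{|y|\le1:\ w(u,e^{-8}X_\sigma,y)\ge e^{n/12-9}Z_\sigma\}\,.
\end{align*}
If $\beta_1=0$, rule (d) excludes the first alternative for large $n$. If
$\beta_2=0$, then $\nu=0$, which excludes the second one for $n>2$. Let
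$\Gamma_n(u)$ be the union of the sets which are not excluded. We claim that
for large $n$
\begin{equation}\label{eq:small}
|\Gamma_n(u)|\le Cn^{-8m}\,,\qquad\sigma\le u\le(\sigma+1)\wedge T\,.
\end{equation}

To bound $\Gamma_n^+$, apply Proposition~\ref{Pr:thin} at time $\sigma-1$,
using the first inequality in \eqref{eq:good}. The exponents are
$p=n/12-9-\lambda_k^+$ and $q=k-8$. If $\rank\beta_1=m$, fix $k\ge C_0+8$ and
use (ii). If $0<\rank\beta_1<m$, take $k=\lceil8mC_0\ln n\rceil$. Then
$\lambda_k^+=o(n)$ by $\A_3)$ and Proposition~\ref{Pr:shift}, and we use (i).
For $\Gamma_n^-$ the second inequality in \eqref{eq:good} gives $p=k-8$ and
$q=n/12-9-\lambda_k^-$, and we argue in the same way with (iii) or (i). This
proves \eqref{eq:small}.

Let $\Delta_n$ be the time within the step during which the energy spent since
$\sigma$ lies in $[n,n+1)$. On that interval the drift $F+\beta\phi$ of $Y$ has
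a bounded $L^2$ norm. Lemma~\ref{Le:occ} and \eqref{eq:small} give
$$
\E_{\Q_N}\Delta_n\Chi_\Xi\le C\,(n+1)^{-4}\,.
$$
After enlarging $C$ this holds for all $n\ge0$. Also $\Delta_n\le\eta$. By the
Cauchy--Schwarz inequality the length $L$ of the step is at most
$\sum_n\Delta_n^{1/2}$. Therefore
$$
\E_{\Q_N}L\,\Chi_\Xi\le\sum_{n\ge0}\min\left(\eta\,,\,C(n+1)^{-4}\right)^{1/2}\,,
$$
and this sum tends to zero as $\eta\to0$. Finally, during the step
$$
|Y_u|\le\eta+|\beta|L+|\beta|\sup_{s\le\eta}|\wh B_{\sigma+s}-\wh B_\sigma|\,.
$$
So for small $\eta$ the probability that both $\Xi$ and (a) occur is at most
$2/5$.
\end{proof}

\subsection{Proof of Proposition~\ref{Pr:ne}}

Put $t_*=\eta/(64\kappa^2)$. We first show that for some constant $R_0$, all
$R\ge R_0$ and all $N$,
\begin{equation}\label{eq:cross}
\Q_N\left(\tau=T_R\,,\ T_R-T_{R/2}<t_*\right)\le3\epsilon\,.
\end{equation}
Make $n=\lfloor R^2/4\rfloor$ consecutive steps, starting at
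$T_{R/2}\wedge\tau$. We take $R$ so large that
$n\ge\max(R^2/8,\,16K,\,4/\epsilon)$. By Proposition~\ref{Pr:step} and
Chebyshev's inequality for martingales, at most $3n/4$ of these steps are
fast, except on an event of probability at most $4/n\le\epsilon$.

Suppose that this is so, that the conclusions of Proposition~\ref{Pr:shift}
hold, and that $\tau=T_R$. A step changes $\Sigma$ by at most $\ell\le1/R$, so
all $n$ steps end before $T_R$. Every step ending by (a) is fast. At most
$K\le n/16$ steps end by (c). By \eqref{eq:pi}, at most $R^2/128\le n/16$
steps end by (d). So at least $n/8$ steps end by (b), and together they last
at least $n\eta\ell^2/8\ge t_*$. This proves \eqref{eq:cross}.

Let $D_N$ be the event in Proposition~\ref{Pr:ne}. Choose an integer
$j_*>2T/t_*$ and put $R_*=2^{j_*}R_0$. On $D_N\cap\{T_{R_*}\le\tau_N\}$ the
event in \eqref{eq:cross} occurs for at least half of the values $R=2^jR_0$,
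$1\le j\le j_*$, since the total time is at most $T$. By Markov's inequality,
$$
\Q_N\left(D_N\cap\{T_{R_*}\le\tau_N\}\right)\le6\epsilon\,.
$$

On the rest of $D_N$ the factor and the length stay below $R_*$ up to
$\tau_N$, while the energy reaches $N$. Apply \eqref{eq:low} with
$\sigma=t_0$. Outside an event of probability $\epsilon$ we get
$$
\min(X_{\tau_N},Z_{\tau_N})\ge e^{-C}\,,\qquad
\max(X_{\tau_N},Z_{\tau_N})\ge e^{N/12-C}\,.
$$
For large $N$ this is impossible. Indeed, on $[0,T]\times\{|y|\le R_*\}$ the
function $w(\cdot,e^{-C},\cdot)$ is bounded, and $w\to0$ uniformly as
$x\to\infty$. Thus $\limsup_N\Q_N(D_N)\le7\epsilon$, and $\epsilon$ was
arbitrary. \qed

\section{Proofs}\label{sec:Pr}

\subsection{Proof of Theorem~\ref{Th:1}}

Existence, uniqueness and admissibility follow from
Proposition~\ref{Pr:orbit}. Put $z=w(t,x,y)$ and
$$
G_u=Z_uX^*_u+\int_t^uZ_sC^*_s\,\d s\,.
$$
By \eqref{eq:M}, $\d G_u=xz\,e^{-\int_t^uc^*\d s}\,\d M_u$. The process $M$
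stopped at $\tau_N$ is a square integrable martingale, so $\E\,G_{\tau_N}=xz$.

Let $t>0$. We have
$$
\E\,Z_{\tau_N}X^*_{\tau_N}\Chi_{\{\tau_N<T\}}
=xz\,\E_{\Q_N}\,e^{-\int_t^{\tau_N}c^*\d s}\,\Chi_{\{\tau_N<T\}}\,.
$$
By Proposition~\ref{Pr:ne} the upper limit of this expression is at most
$xze^{-K}$ for every $K$, so it tends to zero. Under $\P$ the events
$\{\tau_N=T\}$ increase to an event of probability one. Monotone convergence
now gives $\E\,G_T=xz$, which is \eqref{eq:budget}.

Let $t=0$. The Markov property and the case already proved show that
$\E\,G_T=\E\,G_s$ for every $s>0$. As $s\to0$, Fatou's lemma gives
$\E\,G_T\ge xz$. The reverse inequality holds because $G$ is a nonnegative
local martingale.

Now let $\vartheta\in\cV$, and let $X$ be its wealth process for an initial
wealth $x_1$. Since $C^*_u=I(u,Z_u,Y_u)$ and $Z_T=\partial_xU_2(X^*_T,Y_T)$,
concavity gives
\begin{equation}\label{eq:conc}
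\cU(\vartheta)-\cU(\vartheta^*)\le
\int_t^TZ_u(C_u-C^*_u)\,\d u+Z_T(X_T-X^*_T)\,.
\end{equation}
By \eqref{eq:X} and \eqref{eq:Z}, $ZX+\int ZC\,\d u$ is a nonnegative local
martingale. In view of \eqref{eq:budget}, the right-hand side of
\eqref{eq:conc} is integrable and
\begin{equation}\label{eq:super}
\E\,\bigl(\cU(\vartheta)-\cU(\vartheta^*)\bigr)\le w(t,x,y)\,(x_1-x)\,.
\end{equation}
Taking $x_1=x$ gives \eqref{eq:opt}. \qed

\subsection{Proof of Theorem~\ref{Th:2}}

Let $\vartheta$ be the feedback strategy of a second classical solution
satisfying $\A_3)$, with the same initial state. Applying \eqref{eq:opt} to
both solutions shows that $\cU(\vartheta)-\cU(\vartheta^*)$ is integrable with
zero mean. So \eqref{eq:conc} is an equality a.s. By strict concavity
$X_T=X^*_T$ and $C=C^*$ (both vanish if $U_1\equiv0$). The left-hand side of
\eqref{eq:budget} is determined by $X^*_T$ and $C^*$, because
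$ZC^*=C^*\,\partial_xU_1(\cdot,C^*,Y)$. Hence the two solutions have the same
marginal utility.

Now assume the sign condition. The process
\begin{equation}\label{eq:loc}
v(u,X^*_u,Y_u)+\int_t^uU_1(s,C^*_s,Y_s)\,\d s
\end{equation}
is a local martingale of constant sign with terminal value $\cU(\vartheta^*)$.
Thus $\E\,|\cU(\vartheta^*)|\le|v|$, and $J^*=\E\,\cU(\vartheta^*)$ by
Theorem~\ref{Th:1}. Inequality \eqref{eq:super} says that
$$
J^*(t,x_1,y)\le J^*(t,x,y)+w(t,x,y)(x_1-x)
$$
for all $x$ and $x_1$. Since $w$ is continuous, $J^*_x=w$. Therefore
$f=|v|-|J^*|$ is a Borel function of $(t,y)$ alone, with
$$
0\le f(t,y)\le|v(t,1,y)|\,,\qquad f(T,\cdot)=0\,.
$$

Let $\sigma$ be the minimum of $T$ and the exit time of $Y$ from a ball. Stop
\eqref{eq:loc} at $\sigma$ or when $X^*$ leaves $[1/n,n]$, whichever comes
first, and apply the strong Markov property to $J^*$ at the same time.
Subtracting and letting $n\to\infty$, we get $f(t,y)=\E f(\sigma,Y_\sigma)$.
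So in each cylinder $f$ is the solution of $f_t+\cA f=0$ with bounded lateral
data and zero terminal data. By the interior Schauder estimates
\cite[Chapter 3]{Fr}, $f\in\C^{1,2}$ for $t<T$. The bound
$f\le C\,\P(\sigma<T)$ shows that $f$ is continuous up to $T$.

Consider the auxiliary market with the same $F$, with $r=\theta=0$, and with
the matrices $(0,\beta)$ in place of $(\beta_1,\beta_2)$. Take $U_1=0$ and
$U_2=\ln x$. Then $(1+f)\ln x$ is a classical solution, and $\A_3)$ is void.
For this solution \eqref{eq:budget} reads $1=1+f(t,y)$. Thus $f=0$ and
$v=J^*$. \qed

\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\section{Appendix}\label{sec:A}
\setcounter{equation}{0}
\setcounter{theorem}{0}

Throughout the Appendix $\wh B$ is a Wiener process and $a=\beta\beta'$ is
positive definite.

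\subsection{An exponential inequality}

\begin{lemma}\label{Le:exp}
Let $\psi$ be progressively measurable with square integrable paths, and let
$\sigma$ be a stopping time. The variable
$$
\sup_{u\ge\sigma}\Bigl(\int_\sigma^u\psi'\d\wh B
-\frac14\int_\sigma^u|\psi|^2\d s\Bigr)
$$
exceeds $l\ge0$ with conditional probability at most $e^{-l/2}$, given
$\cF_\sigma$.
\end{lemma}

\begin{proof}
This is the maximal inequality for the nonnegative supermartingale
$\cE(\frac12\int_\sigma^\cdot\psi'\d\wh B)$.
\end{proof}

\subsection{Properties of the conditioned Brownian motion}

\begin{lemma}\label{Le:bridge}
Let $1\le s\le2$, and let $\Gamma$ be a closed subset of the unit ball with
$|\Gamma|>0$. There are a number $\Lambda\ge1$ and a process with $Y_0=0$ and
$\d Y_u=b_u\,\d u+\beta\,\d\wh B_u$ such that $Y_s\in\Gamma$ a.s. and, for
$u<s$,
$$
|\Gamma|\le Ce^{-\Lambda},\quad\E\int_0^s|b_u|^2\d u\le C\Lambda\,,\quad
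\E|Y_u|^2\le C\,,\quad\E|b_u|^2\le\frac C{s-u}\,.
$$
The constant $C$ depends only on $\beta$.
\end{lemma}

\begin{proof}
Put $h(u,y)=\P(y+\beta\wh B_{s-u}\in\Gamma)$ and $\Lambda=1-\ln h(0,0)$. The
first bound holds because the density of $\beta\wh B_s$ is bounded below on
the unit ball.

Take $b_u=a\,\D_y\ln h(u,Y_u)$. This is Doob's transform, so $Y$ has the law
of $\beta\wh B$ conditioned to be in $\Gamma$ at time $s$. By It\^o's formula
the nonpositive process $\ln h(u,Y_u)$ has the drift $b_u'a^{-1}b_u/2$. After
localization this gives the second bound.

Given $Y_s$, the process $Y$ is a Brownian bridge ending in the unit ball.
Hence $\E|Y_u|^2\le C$ and $\E|Y_s-Y_u|^2\le C(s-u)$. Differentiating the
Gaussian density shows that $b_u=\E(Y_s-Y_u\,|\,Y_u)/(s-u)$, and the last
bound follows.
\end{proof}

\subsection{An occupation time bound}

\begin{lemma}\label{Le:occ}
Let $\sigma_1\le\sigma_2\le\sigma_1+1$ be stopping times. Let
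$\d Y_u=b_u\,\d u+\beta\,\d\wh B_u$, where
$\int_{\sigma_1}^{\sigma_2}|b_u|^2\d u\le L$ for a constant $L$. Let
$\Gamma(u)\subset\bbr^m$ be a jointly measurable family of sets, known at time
$\sigma_1$, with $|\Gamma(u)|\le\epsilon$. Then
$$
\E\Bigl(\int_{\sigma_1}^{\sigma_2}\Chi_{\Gamma(u)}(Y_u)\,\d u
\,\Big|\,\cF_{\sigma_1}\Bigr)\le C\,\epsilon^{1/(2m)}\,,
$$
where $C$ depends only on $\beta$ and $L$.
\end{lemma}

\begin{proof}
We work conditionally on $\cF_{\sigma_1}$, and we may set $b=0$ outside
$[\sigma_1,\sigma_2]$. By Girsanov's theorem there is an equivalent measure
$\P^0$ under which $Y$ has no drift, and $\E^0(\d\P/\d\P^0)^2\le C$. The
occupation time $\Delta$ in the statement is at most one, so
$\E\Delta\le C(\E^0\Delta)^{1/2}$. Finally,
$$
\E^0\Delta\le\int_0^1\min(1,C\epsilon u^{-m/2})\,\d u
\le C\epsilon^{1/m}\int_0^1\frac{\d u}{\sqrt u}\,.
$$
This proves the lemma.
\end{proof}

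\end{document}
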